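# Universality in Parametric Inference

Claude

*Autonomous unpublished manuscript*

A hidden Markov model (HMM) explains an observed sequence by the most probable sequences of hidden states that could have produced it. *Parametric inference*, developed in [Pachter and Sturmfels, 2004a, 2004b] and analyzed in [Mihaescu, 2005], describes how these explanations depend on the parameters. For one observation the description is finite: the logarithmic parameters that give the same explanations form a cone in the normal fan of a Newton polytope. The parameters of a gene finder, however, are chosen once and then applied to sequences that nobody has yet seen. We therefore study the set of parameter vectors that give the same explanations as a given one for *every* observation, which we call its *cell*. What shapes can a cell have? Can it be computed? When is it so small that the explanations determine the parameters?

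If the length of the observations is bounded, the corresponding sets are the cones of a finite fan, and for a fixed model their number is polynomial in the length [Elizalde and Woods, 2007]. When one compares distributions instead of explanations, a bounded length is enough, and equality can be tested in polynomial time [Tzeng, 1992]. (See [Zubia and Jansen, 2026] for identifiability in that sense.) One might expect a similar finiteness for explanations.

We show that the opposite is true. For every $h$ there is a single HMM over the DNA alphabet, with some forbidden transitions, which has a cell with the following property: *every nonempty compact convex subset of $\mathbb R^h$ is obtained from this cell by specializing all but $h$ parameters* (Theorem 4.1). Rational specializations give exactly those sets which are effectively closed, meaning that their complement can be enumerated. The phenomenon does not depend on specializing or tying parameters. The cone over any effectively closed compact convex set appears locally as an entire cell of some HMM, up to a linear factor (Theorem 3.3). These are universality theorems in the spirit of [Mnëv, 1988].

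Section 5 treats models without forbidden transitions. There every full-dimensional cell is a rational polyhedron, so forbidden transitions are necessary for Theorem 3.3. If all probabilities are positive, the chain rarely changes state and a density condition holds, then the explanations determine all parameters up to trivial changes. Even for positive rational probabilities and a fixed number of states, it is undecidable whether two models give the same explanations.

The closest earlier work concerns the values of min-plus automata, whose equality and comparison problems are undecidable [Krob, 1994; Almagor *et al.*, 2011; Daviaud *et al.*, 2017]. From [Almagor *et al.*, 2011] we take the idea of runs that profit from a false step in a computation. Other borrowed ideas are credited where they occur.

## 1 Inference functions and their cells

### 1.1 Hidden Markov models

An HMM has a set $\Sigma$ of $l$ states, an alphabet $\Sigma'$ of $l'$ letters, and lists of allowed transitions and emissions. The initial distribution is uniform. Each allowed transition has its own *score* $u_{ij}=-\log_2\theta_{ij}$, and each allowed emission its own score $v_{ia}=-\log_2\theta'_{ia}$. When every state emits a single letter, the emissions are not counted as parameters. As usual, the vector $w$ of scores ranges over all of $\mathbb R^D$. We call $w$ *stochastic* if the rows of $\theta$ and $\theta'$ sum to one.

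Let $\sigma$ be a hidden sequence which is allowed for the observation $\tau$, and let $\chi(\sigma,\tau)\in\mathbb N^D$ be the exponent vector of its monomial. The *explanations* of $\tau$ are all the $\sigma$ minimizing $w\cdot\chi(\sigma,\tau)$. The *inference function* sends each $\tau$ to its set of explanations, and the *cells* are the classes of score vectors with the same inference function. Thus the cell of $w$ is defined by the conditions

$$
w'\cdot\big(\chi(\sigma',\tau)-\chi(\sigma,\tau)\big)\ 
\begin{cases}=0&\text{if $\sigma'$ is an explanation under $w$,}\\ >0&\text{otherwise,}\end{cases}
\tag{1.1}
$$

where $\tau$ is any observation, $\sigma$ is any of its explanations under $w$, and $\sigma'$ is any allowed hidden sequence. In particular every cell is a convex cone. It is invariant under the *trivial changes*: positive scaling, adding a constant to all transition scores, and adding a constant to all emission scores of one letter.

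### 1.2 Automata with vector weights

It is convenient to begin with a model in which parameters may be shared. A *vector automaton* is a finite directed multigraph with an initial and a final vertex, in which every edge carries a letter and a *weight* in $\mathbb Z^{h+1}$. We write $e_0,\dots,e_h$ for the standard basis. A *run* on a nonempty word is a walk from the initial to the final vertex which spells the word. Its weight is the sum of the weights of its edges.

A run is *optimal* for $p\in\mathbb R^{h+1}$ if it minimizes the inner product of $p$ with the weight among the runs on the same word. The cells of the automaton are the classes of vectors $p$ having the same optimal runs on all words.

### 1.3 A small example

Consider the words $a^{n_1}b\,a^{n_2}b\cdots a^{n_m}b$. A small automaton has the following runs on such a word:

- one of weight $n_ie_0$ for each block;
- one of weight $me_0$;
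- a *rival* run of weight $(n_1+\dots+n_m)e_1+e_2$.

The vectors $p$ with $p_0>0$ for which the rival is never optimal form a cell. Among words with $N$ letters $a$, the largest value of $\min(m,n_1,\dots,n_m)$ is $\lfloor\sqrt N\rfloor$, as is familiar from the theory of distance automata. The cell is therefore

$$
\{p:\ p_0>0,\quad k^2p_1+p_2>kp_0\ \text{ for } k=0,1,2,\dots\},
$$

which has infinitely many facets. The next section uses the same pattern, with the competitors of the rival checking a computation.

## 2 An automaton for each convex set

A subset of $\mathbb R^h$ is *effectively closed* if its complement is the union of a computably enumerable family of open balls with rational centers and radii. Closed semialgebraic sets defined over $\mathbb Q$ are examples. For $K\subset\mathbb R^h$ put

$$
\widehat K=\{(t,t\lambda):t>0,\ \lambda\in K\},\qquad
Z(K)=\{z\in\mathbb Z^{h+1}: z\cdot(1,\lambda)>0\text{ for all }\lambda\in K\}.
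$$

**Lemma 2.1** *Let $X$ be nonempty, compact and effectively closed, and let $K$ be its convex hull. Then $Z(K)$ is computably enumerable, and for each $\lambda\notin K$ some $z\in Z(K)$ satisfies $z\cdot(1,\lambda)<0$. In particular $K$ is effectively closed.*

*Proof* Let $X\subset[-R,R]^h$ with $R$ an integer. A vector $z$ belongs to $Z(K)=Z(X)$ exactly when the rational polytope $\{\lambda\in[-R,R]^h:z\cdot(1,\lambda)\le0\}$ misses $X$. By compactness, this happens exactly when finitely many of the enumerated balls cover the polytope, and each proposed finite cover can be checked. The second assertion is strict separation by a rational hyperplane. Together they express the complement of $K$ as an enumerable union of rational open half-spaces. $\square$

A *counter program* is a finite directed graph with a start and a stop vertex, acting on finitely many integer counters. Each edge either adds a fixed integer vector to the counters or is a *test* of one counter. A walk from start to stop is *valid* if, when all counters begin at zero, every tested counter is zero at the time of its test.

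**Lemma 2.2** *For every computably enumerable $Z\subset\mathbb Z^{h+1}$ there is a counter program such that $Z$ is the set of values of its first $h+1$ counters at the ends of valid walks.*

*Proof* Machines with nonnegative registers, increments, decrements and branching on zero compute all partial recursive functions [Minsky, 1967]. We can therefore guess an index, compute the positive and negative parts of the corresponding element of $Z$, and transfer them to the first $h+1$ counters.

It remains to express the branch "$x>0$" by a counter program. Subtract one from $x$, move any number of units from $x$ to an empty spare counter, and test $x$. Then move any number of units back, test the spare counter, and add one to $x$. This can be done validly exactly when $x>0$, and it restores both counters. $\square$

Now fix a nonempty effectively closed compact convex set $K$, and an integer $R\ge1$ with $K\subset[-R,R]^h$. Call the program of Lemma 2.2 for $Z(K)$ the *generator*, and let $b$ be the vector of its first $h+1$ counters.

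We build a larger program with $h+1$ further counters, forming a vector $a$. Every edge which adds a vector to $b$ is made to subtract it from $a$. A walk in the larger program consists of any number of *rounds*, each with four steps:

1. Add one of the vectors $\pm e_r$ to $a$. This is the *output* of the round.
2. Change the counters of the generator by any number of unit steps, and then test each of them.
3. Walk through the generator.
4. Test each coordinate of $a$.

We interpret all walks, valid or not, by letting a test reset its counter to zero. The *error* of the test is the absolute value of the counter just before the reset. Let $E_i$ be the total error of the tests of counter $i$, let $E=\sum_iE_i$, and let $y$ be the sum of the outputs.

One false test can derail a whole computation. Since the computation is repeated after every output, however, its effect on $y$ is limited by its size.

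**Lemma 2.3** *For every walk there is $z\in Z(K)\cup\{0\}$ with $\|y-z\|_1\le E$. Every $z\in Z(K)$ is the sum of the outputs of a walk with $E=0$.*

*Proof* At the end of a round without error we have $b\in Z(K)$ and $a=0$. Let $z$ be the value of $a+b$ at the end of the last such round, or $z=0$ if there is none. Only outputs and resets change $a+b$. Hence the sum of the outputs up to that moment differs from $z$ by at most the total error up to that moment. Each later round has one output and error at least one. This proves the first assertion.

For the second, join $0$ to $z$ by unit steps. First go to $Ne_0$, then adjust coordinates $1,\dots,h$, and finally lower coordinate $0$ to $z_0$. For large $N$, every point after the first lies in $Z(K)$. Output these steps in order, and in each round let the generator produce the current point. No error occurs. $\square$

**Proposition 2.4** *If $K\subset\mathbb R^h$ is nonempty, compact, convex and effectively closed, then $\widehat K$ is a cell of a vector automaton.*

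*Proof* Let $k$ be the number of counters and put $B=kR$. The letters are the edges of the program, together with an opening and a closing letter. Every run keeps track of the current vertex of the program, so it reads only walks, enclosed between the opening and closing letters. There are two kinds of runs.

The *rival* has weight $e_0$ on the opening letter, and on each output it has that output as its weight. Its total weight is $e_0+y$.

An *auditor* chooses a counter $i$. At the start, and after each test of that counter, it chooses a sign $\varepsilon\in\{-1,0,1\}$. Its last choice must be $0$. An edge that adds $x$ to counter $i$ has weight $B\varepsilon xe_0$. The value of a counter at a test is the sum of the additions since its preceding test. Hence the least coefficient of $e_0$ among the auditors is $-B\max_iE_i$.

Finally we add a new one-letter word with two runs, of weights $0$ and $e_0$.

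The vectors $p$ with $p_0>0$ for which the rival is never optimal all have the same optimal runs, and no other vector has these optimal runs. Writing $p=p_0(1,\lambda)$, the condition on the rival is

$$
1+y\cdot(1,\lambda)>-B\max_iE_i\qquad\text{for every walk.}\tag{2.1}
$$

If $\lambda\in K$, Lemma 2.3 shows that the left side is at least $1-RE\ge1-B\max_iE_i$, so (2.1) holds. If $\lambda\notin K$, a multiple of the vector in Lemma 2.1 gives $z\in Z(K)$ with $z\cdot(1,\lambda)<-1$. A walk without error and with $y=z$ then violates (2.1). $\square$

## 3 From automata to hidden Markov models

In Proposition 2.4, many edges have weights which are exact multiples of one parameter. In an HMM every transition has an independent parameter, and a generic perturbation would destroy the arithmetic of the auditors. We now remove this difficulty by making competing paths use the transitions equally often, except for prescribed differences.

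### 3.1 Untying the parameters

The *count* of a walk is the vector recording how many times it uses each edge. We identify edges with the corresponding basis vectors.

**Lemma 3.1** *Let $\mathcal A$ be a vector automaton. There are an unweighted automaton $\mathcal B$ with edge set $\mathcal E$, a substitution $a\mapsto\widehat a$ of words for letters, and a linear map $\iota:\mathbb Z^{h+1}\to\mathbb Z^{\mathcal E}$, with the following properties.*

*(i) The runs of $\mathcal B$ on $\widehat\tau$ correspond bijectively to the runs of $\mathcal A$ on $\tau$. A run of weight $z$ corresponds to a run whose count is $\iota(z)$ plus a vector depending only on $\tau$.*

*(ii) Each $\iota(e_r)$ has coordinate sum zero. For each $r$ there is an edge whose coefficient is $1$ in $\iota(e_r)$ and $0$ in every other $\iota(e_s)$.*

*Proof* Add isolated vertices $g_0,\dots,g_h,g_*$ to $\mathcal A$, and discard letters that label no edge. Let $V$ be the vertex set, let $F$ be the edge set, and put $Q=V\sqcup F$. The vertices of $\mathcal B$ are the elements of $Q$, a *hub* $o$, and a *parking place* $\bar q$ for each $q\in Q$. Its initial and final vertices are those of $\mathcal A$. Its edges are as follows.

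- For each edge $f:i\to j$ of $\mathcal A$ with letter $a$, there are edges $f':i\to f$ and $f'':f\to j$, with letters $a'$ and $a''$.
- For each $i\in V$, there are edges $\alpha_i:o\to i$ and $\beta_i:i\to o$, with letters $\alpha$ and $\beta$.
- For each $q\in Q$, there is a loop at $q$ with a letter $\kappa_q$ of its own.
- Each parking place has a loop for each letter introduced so far.
- For each $q\in Q$, a letter $\mathrm{out}_q$ labels the edge $q\to o$ and the edges $r\to\bar r$ for $r\ne q$. A letter $\mathrm{in}_q$ labels their reversals.
- A letter $\rho$ labels the edges of one directed cycle through all of $Q$.

Call a word *neutral* if, from each $q\in Q$, exactly one walk spells it and this walk ends at $q$. The *charge* of a neutral word is the family, indexed by $Q$, of the counts of these walks, taken modulo constant families. Charges add under concatenation.

*The charges form a group.* Let $x$ be neutral and $m=|Q|$. The word $\rho(x\rho)^{m-1}$ is neutral, and $x$ followed by this word is $(x\rho)^m$. From any starting point in $Q$, the walk spelling $(x\rho)^m$ contains each of the $m$ walks for $x$ once, and each edge of the cycle once. Its count is thus independent of the starting point. So the charge of $x$ has an inverse.

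*A single vertex can be charged.* Let $P$ be a walk of the form $\alpha_i\beta_i$ or $\alpha_if'f''\beta_j$. For $q\in Q$ and $n\in\{1,2\}$, form a word $x_n(q,P)$ as follows. Take the word spelled by $P$, insert $\kappa_r^{\,n}$ on arrival at each inner vertex $r$ of $P$, and enclose the result between $\mathrm{out}_q$ and $\mathrm{in}_q$.

This word is neutral. The walk from $q$ goes to the hub, is forced by the letters $\kappa_r$ to follow $P$, and returns to $q$. All other walks wait at their parking places.

In twice the charge of $x_1(q,P)$ minus the charge of $x_2(q,P)$, the edges with letters $\kappa_r$ cancel. What remains is the count of $P$ at the index $q$, plus a family depending only on $q$ and on the word spelled by $P$. Hence, if $P$ and $P^*$ spell the same word, some charge equals the difference of their counts at $q$ and vanishes elsewhere. Let $\Lambda\subset\mathbb Z^{\mathcal E}$ be the group generated by these differences. We conclude that every family with values in $\Lambda$ is a charge.

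*The substitution.* Put

$$
\iota(e_r)=\alpha_{g_r}+\beta_{g_r}-\alpha_{g_*}-\beta_{g_*}\in\Lambda ,
$$

which gives (ii). For an edge $f:i\to j$ of $\mathcal A$, of weight $\mathrm{wt}(f)$, put

$$
\delta_f=(\alpha_i+f'+f''+\beta_j)-(\alpha_j+\beta_j).
$$

If $f$ and $f^*$ have the same letter, then $\delta_f-\delta_{f^*}\in\Lambda$. For each letter $a$ fix an edge $f_a$ with that letter. Choose a neutral word $z_a$ whose charge at every edge $f$ with letter $a$ is $\iota(\mathrm{wt}(f))+\delta_{f_a}-\delta_f$, and set $\widehat a=a'z_aa''$.

The walks that start at $i\in V$ and spell $\widehat a$ correspond to the edges $f:i\to j$ of $\mathcal A$ with letter $a$. Up to a vector depending only on $a$, the count of such a walk is

$$
f'+f''+\iota(\mathrm{wt}(f))-\delta_f=\iota(\mathrm{wt}(f))+\alpha_j-\alpha_i .
$$

The last two terms telescope along a run, which proves (i). $\square$

### 3.2 The model

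An HMM must also explain words which are not of the form $\widehat\tau$, and its paths may start and end anywhere. We give all such words explanations that survive small changes of the parameters. Call an HMM a *DNA model* if each state emits one fixed letter of $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$ and the allowed transitions form an irreducible aperiodic chain.

**Proposition 3.2** *For every vector automaton $\mathcal A$ there are a DNA model, a stochastic score vector $w_0$, a neighborhood $U$ of $w_0$, and a surjective integer linear map $\pi:\mathbb R^D\to\mathbb R^{h+1}$ with $\pi(w_0)=0$, such that the following holds. If $w$ and $w'$ lie in the same cell of the model, then $\pi(w)$ and $\pi(w')$ lie in the same cell of $\mathcal A$. For $w,w'\in U$ the converse holds as well.*

*Proof* Give the letters $x$ of $\mathcal B$ distinct codewords $\gamma(x)$ of equal length over $\{\mathtt A,\mathtt C\}$. Encode $x_1\cdots x_n$ as $\mathtt A\gamma(x_1)\mathtt A\cdots\gamma(x_n)\mathtt A$. Call the encodings of the words $\widehat\tau$ *legal*. They form a regular language.

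The letters $\mathtt G$ and $\mathtt T$ are *markers*, each emitted by a single state, $s_{\mathtt G}$ or $s_{\mathtt T}$. The remaining states form five levels.

1. Two states emit $\mathtt A$ and $\mathtt C$, with all four transitions among them. They can be entered from $s_{\mathtt G}$ and $s_{\mathtt T}$.
2. Two more such states can be entered from $s_{\mathtt T}$ and can exit to $s_{\mathtt T}$.
3. Take a complete deterministic automaton for the words over $\{\mathtt A,\mathtt C\}$ that are not legal. Refine its states to remember, and emit, the last letter read. It is started from $s_{\mathtt G}$, and its accepting states can exit to $s_{\mathtt T}$.
4. The vertices of $\mathcal B$ emit $\mathtt A$, and each edge of $\mathcal B$ is subdivided by a chain of states emitting its codeword. The initial vertex can be entered from $s_{\mathtt G}$, and the final vertex can exit to $s_{\mathtt T}$.
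5. Two states emit $\mathtt A$ and $\mathtt C$ and can be entered from $s_{\mathtt G}$. There are no transitions among them.

In addition, every state has a transition to $s_{\mathtt G}$. After deleting the states that cannot be reached from $s_{\mathtt G}$, we have a DNA model.

In $w_0$, each transition listed at level $j$ has score $jM$, and the transitions to $s_{\mathtt G}$ take the remaining probability. We choose the integer $M\ge2$ so large that the latter transitions have scores in $[0,1]$.

The states at markers are forced. Explanations are therefore chosen independently on each *segment*, that is, each maximal nonempty subword over $\{\mathtt A,\mathtt C\}$. A path through a segment stays in one level. Counting entry and exit, all paths through a given segment use the same number $\nu$ of listed transitions, and at most one transition to $s_{\mathtt G}$.

If $\nu\ge1$, the lowest available level wins under $w_0$ by at least $M\nu-1\ge\nu$. It still wins if each score changes by less than $1/4$. This level is:

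- level 1, if the segment is not followed by $\mathtt T$;
- level 2, if it is followed by $\mathtt T$ and not preceded by $\mathtt G$;
- level 3, if it lies between $\mathtt G$ and $\mathtt T$ and is not legal.

In each case the level contains exactly one path.

If $\nu=0$, the segment is the first letter of the observation. Either it is the whole observation, and all paths tie for every $w$, or it is followed by $\mathtt G$. In the second case level 5 wins strictly, since only its states move to $s_{\mathtt G}$ with probability one.

Thus, in a neighborhood $U$ of $w_0$, explanations depend on $w$ only on legal segments between $\mathtt G$ and $\mathtt T$. On such a segment only level 4 is available, and its paths are the runs of $\mathcal B$. Let $W_e$ be the total score of the transitions that subdivide the edge $e$, and define $\pi(w)_r=W\cdot\iota(e_r)$. By Lemma 3.1(i), for every $w$ the path corresponding to a run of weight $z$ has score $\pi(w)\cdot z$, plus a term independent of the run. This proves both assertions about cells.

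Lemma 3.1(ii) gives $\pi(w_0)=0$. It also gives *control transitions* numbered $0,\dots,h$, all at level 4, such that adding $x$ to the score of control $r$ adds $xe_r$ to $\pi(w)$. In particular $\pi$ is surjective. $\square$

Apply this to the automaton of Proposition 2.4, and let $\mathcal C$ be the cell of any $w\in U$ with $\pi(w)\in\widehat K$. Since $\pi(U)$ is a neighborhood of the origin and cells are cones, we obtain the following theorem.

**Theorem 3.3** *Let $K\subset\mathbb R^h$ be nonempty, compact, convex and effectively closed. There are a DNA model, a cell $\mathcal C$ of it, a surjective integer linear map $\pi:\mathbb R^D\to\mathbb R^{h+1}$, and a neighborhood $U$ of a stochastic point of $\ker\pi$, such that*

$$
\pi(\mathcal C)=\widehat K\qquad\text{and}\qquad \mathcal C\cap U=\pi^{-1}(\widehat K)\cap U .
$$

The map $\pi$ does not involve the transitions to $s_{\mathtt G}$, and the other scores are free local coordinates on the set of stochastic vectors. The same local description therefore holds among stochastic models. Taking $K$ to be a disc gives a full-dimensional cell which is locally a round cone times a linear space.

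These distinctions are visible on typical data. The chain is irreducible, so every possible word of the form $\mathtt G\cdots\mathtt T$ occurs in almost every infinite output of the model. Two points of $U$ in different cells thus disagree on all sufficiently long prefixes of almost every output.

**Corollary 3.4** *Given a DNA model with rational probabilities, it is undecidable whether all sufficiently small changes of its scores preserve all explanations.*

*Proof* The construction is effective in $R$ and an enumeration of the complement of $K$. Given a Turing machine, let $K=\{0\}$ if it halts and $K=[-1,1]$ otherwise. Starting from $w_0$, move a small rational amount of probability from control $0$ to the transition into $s_{\mathtt G}$. This gives $w\in U$ with $\pi(w)=(t,0)$ and $t>0$. The point $w$ is interior to its cell exactly when the machine does not halt. $\square$

## 4 Specializations of a universal model

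Following Section 5.4 of [Mihaescu, 2005], we now fix all but $h$ scores. The values of the $h$ free scores for which $w\in\mathcal C$ form a *slice* of $\mathcal C$. By (1.1), every slice is convex.

**Theorem 4.1** *For every $h\ge1$ there are a DNA model, a cell $\mathcal C$ of it, and $h$ of its transitions, with the following properties.*

*(i) Every nonempty compact convex set $K\subset\mathbb R^h$ is the slice of $\mathcal C$ obtained by leaving the scores of these $h$ transitions free and fixing the others at suitable real values.*

*(ii) The fixed values can be chosen rational if and only if $K$ is effectively closed.*

*Proof* We first collect all convex sets into one. A convex set with this kind of universality was constructed in [Grzaślewicz, 1981], and we need an effective version.

Enumerate the closed rational half-spaces of $\mathbb R^h$ as $H_1,H_2,\dots$. Let $S$ be the union of the ternary Cantor set and the points $-1/n$ for $n\ge1$. For $s$ in the Cantor set, let $J(s)$ be the set of positions of the digit 2 in its expansion with digits 0 and 2. Let $J(-1/n)$ be the $n$th computably enumerable set. Put

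$$
K_s=[-1,1]^h\cap\bigcap_{j\in J(s)}H_j,\qquad X=\{(s,s^2,\lambda):s\in S,\ \lambda\in K_s\}.
$$

The set $S$ is compact and effectively closed. For each $j$, the set $\{s\in S:j\in J(s)\}$ consists of a clopen part of the Cantor set not containing $0$, together with an enumerable set of isolated points. It is thus the intersection of $S$ with a union of rational open intervals, enumerable uniformly in $j$. It follows that $X$ is compact and effectively closed. By Lemma 2.1, so is its convex hull $K^*\subset\mathbb R^{h+2}$.

For $s\in S$, the affine function $x_2-2sx_1+s^2$ is nonnegative on $X$ and vanishes exactly where $x_1=s$. Hence

$$
(s,s^2,\lambda)\in K^*\iff\lambda\in K_s.\tag{4.1}
$$

Apply Theorem 3.3 to $K^*$. There are $h+3$ control transitions, and we leave the last $h$ free. Choose a rational point $w_1\in U$ which differs from $w_0$ only on the transitions to $s_{\mathtt G}$. Identify $p\in\mathbb R^{h+3}$ with the score vector equal to $p$ on the controls and zero elsewhere. For a positive integer $N$ put

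$$
w(p)=N(w_1-4M\mathbf 1)+p .
$$

The control scores of $w(p)$ are the coordinates of $p$, and its other scores are rational and independent of $p$. Since $\pi(w_1)=\pi(\mathbf 1)=0$, we have $\pi(w(p))=p$. Thus $w(p)\in\mathcal C$ implies $p\in\widehat{K^*}$. Moreover, $w(p)$ is a trivial change of $w_1+p/N$. So the converse holds on any given bounded set of vectors $p$, once $N$ is large.

Given $K$, choose an integer $t\ge1$ with $K\subset[-t,t]^h$. The set $K/t$ is the intersection of the closed rational half-spaces containing it, so $K/t=K_s$ for some $s$ in the Cantor set. Fix the first three controls at $t,ts,ts^2$ and take $N$ large. By (4.1), the slice is $tK_s=K$. This proves (i).

If $K$ is effectively closed, Lemma 2.1 allows us to take $s=-1/n$ for some $n$, and all fixed values are then rational. In particular $\mathcal C$ contains a rational point, so its inference function is computable.

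Conversely, it follows from (1.1) that a slice with rational fixed values is defined by a computable list of rational equations and strict inequalities. If the slice is nonempty, its closure is obtained by making the inequalities weak. That closure is effectively closed, which proves (ii). $\square$

For example, let $h=1$, and let $\Omega\in(0,1)$ be a halting probability, which is a noncomputable limit of an increasing computable sequence of rationals. The interval $[\Omega,1]$ is effectively closed. So there is a fixed model, with all scores but one fixed at rational values, for which no algorithm decides whether a given rational value of the remaining score preserves all explanations.

## 5 Models without forbidden transitions

### 5.1 Polyhedral cells

When all transitions are allowed, the finite entries of the vector computed by the Viterbi algorithm stay within a bounded distance of one another. For rational scores this is a standard source of finiteness, see [Gaubert, 1996].

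We combine it with the theorem of [Parikh, 1966]: the letter counts of the words in a regular language form a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_k$, which can be computed from an automaton for the language.

**Theorem 5.1** *For a cell $\mathcal C$ of an HMM in which all transitions are allowed, the following are equivalent.*

*(i) The cell contains a rational score vector.*

*(ii) The pairs $(\tau,\sigma)$ in which $\sigma$ explains $\tau$ form a regular language over $\Sigma'\times\Sigma$.*

*(iii) The cell is defined by finitely many linear equations and strict or weak linear inequalities with integer coefficients.*

*These conditions hold for every full-dimensional cell, and the description in (iii) can be computed from a rational point of the cell.*

*Proof* Assume (i), and scale the rational point to be integral. Let $\Phi_t(j)$ be the least score of a hidden sequence for $\tau_1\cdots\tau_t$ that ends in $j$. By the recursion

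$$
\Phi_{t+1}(j)=\min_i\big(\Phi_t(i)+u_{ij}\big)+v_{j\tau_{t+1}},
$$

the finite entries of $\Phi_t$ differ by a bounded amount. So $\Phi_t$ takes finitely many values modulo constants. A finite automaton can store this value together with $\sigma_t$. It can then check that $\sigma$ is allowed, attains the minimum at each step, and ends at a least entry. This proves (ii).

Assume (ii). The triples $(\tau,\sigma,\sigma')$ in either line of (1.1) form a regular language. This remains true if each letter also records the two preceding states, and then $\chi(\sigma',\tau)-\chi(\sigma,\tau)$ is a linear function of the letter counts. So the vectors in either line form a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_k\subset\mathbb Z^D$.

A vector $w'$ is positive on such a set exactly when $w'\cdot b>0$ and all $w'\cdot p_i\ge0$. It vanishes on the set exactly when it vanishes on $b$ and on all $p_i$. This proves (iii).

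Finally, a nonempty set as in (iii) contains a rational point, and so does any set with interior. $\square$

### 5.2 Cells that determine the parameters

At the other extreme, a cell may consist of trivial changes only. Suppose that $l\ge2$ and that all transitions and emissions are allowed. Let $\mathbb T=\mathbb R^l/\mathbb R\mathbf 1$, with norm $\|x\|=\max_ix(i)-\min_ix(i)$. Define

$$
b(i)=-u_{ii},\qquad c_a(i)=u_{ii}+v_{ia},\qquad s_{ij}=u_{ij}-u_{jj}.
$$

For an observation of length $n$, put $m_t=b+c_{\tau_1}+\dots+c_{\tau_t}$. The score of a hidden sequence $\sigma$ is then

$$
m_n(\sigma_n)+\sum_{t:\ \sigma_t\ne\sigma_{t+1}}\Big[s_{\sigma_t\sigma_{t+1}}-\big(m_t(\sigma_{t+1})-m_t(\sigma_t)\big)\Big].\tag{5.1}
$$

If all possible brackets are positive, the explanations are the constant sequences at the least coordinates of $m_n$.

**Theorem 5.2** *Suppose that the nonnegative integer combinations of the $c_a$ are dense in $\mathbb T$. There is $S_0$, depending only on the $u_{ii}$ and $v_{ia}$, with the following property. If all $s_{ij}$ with $i\ne j$ lie in $[S,3S/2]$ for some $S\ge S_0$, then every $w'$ in the cell of $w$ is obtained from $w$ by trivial changes.*

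By Kronecker's theorem, when $l'\ge l$ the density hypothesis holds for almost every choice of vectors $c_a$ that positively span $\mathbb T$.

*Proof* Let $L:\mathbb R^{l'}\to\mathbb T$ send $k$ to $\sum_ak_ac_a$, and use primes for the data of $w'$. Put $\varrho=\sum_a\|c_a\|$. By spreading each letter evenly, we can arrange letters with any counts $k$ so that the partial sums stay within $\varrho$ of the segment $[0,Lk]$.

Take $S_0>\|b\|+\varrho+1$. By (5.1),

$$
\operatorname{argmin}(b+Lk)=\operatorname{argmin}(b'+L'k)
\quad\text{whenever }k\in\mathbb N^{l'}\setminus\{0\}\text{ and }\|b+Lk\|<1.\tag{5.2}
$$

The $c_a$ positively span $\mathbb T$, so $\ker L$ is spanned by positive vectors. Let $q$ be one of them. By Dirichlet's theorem there are integers $N\to\infty$ and integer vectors $k_N$ with $k_N-Nq\to0$.

For each state $i$, choose $k^i\in\mathbb N^{l'}$ so that $b+Lk^i$ has norm less than one and its only least coordinate is $i$. Apply (5.2) to $k^i+k_N$ and divide by $N$. In the limit, $i$ is a least coordinate of $L'q$. Since $i$ was arbitrary, $L'q=0$ in $\mathbb T$. Hence there is an affine map $\psi:\mathbb T\to\mathbb T$ with $\psi(b+Lk)=b'+L'k$.

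Let $N_i\subset\mathbb T$ be the closed cone on which coordinate $i$ is least. By (5.2) and density, $\psi$ maps the part of $N_i$ in the unit ball into $N_i$. Since $\bigcap_iN_i=\{0\}$, the map $\psi$ is linear. It maps each of the $l$ coordinate rays $\bigcap_{i\ne j}N_i$ into itself. The only relation among the coordinate vectors in $\mathbb T$ is that their sum vanishes, so $\psi$ is a scalar. This scalar is positive by (5.2). After trivial changes we may therefore assume that $b'=b$ and $c'_a=c_a$ for all $a$.

It remains to recover the $s_{ij}$. Fix $i\ne j$ and a number $r$ within one of $s_{ij}$. We claim that, for large $S_0$, there are observations such that:

- the largest value of $m_t(j)-m_t(i)$ is arbitrarily close to $r$;
- every other ordered difference of two coordinates of $m_t$ stays below $S$;
- $j$ is the only least coordinate of $m_n$.

Let $x(i)=0$, $x(j)=r$, and let the other coordinates of $x$ be $r/2$. Choose letters $a,a^*$ with $c_a(j)>c_a(i)$ and $c_{a^*}(j)<c_{a^*}(i)$. Choose $N$, independently of $S$, so that $N$ times either gap exceeds $\varrho+2$.

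Use an evenly spread word to move from $b$ to a point very near $x-Nc_a$. Read $a$ exactly $N$ times, and then $a^*$ exactly $N$ times. Finally use an evenly spread word to return to a point of the unit ball interior to $N_j$. The difference $m_t(j)-m_t(i)$ peaks near $x$, and the other differences are at most $r/2+O(1)<S$. This proves the claim.

If $s'_{ij}<s_{ij}$, take $r$ between them. By (5.1), the constant sequence $j$ is an explanation under $w$. Under $w'$ it is beaten by the sequence that switches from $i$ to $j$ at the peak. Thus $s'_{ij}\ge s_{ij}$ for all pairs. If some inequality is strict, take $r$ between the two values again. Now all brackets are positive under $w'$, while under $w$ the constant sequence $j$ is beaten. Hence $s'=s$. $\square$

### 5.3 Comparing two models

By Theorem 5.1, two models without forbidden transitions can be compared if their *scores* are rational. We now show that this fails for rational *probabilities*, however ties are broken.

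**Theorem 5.3** *There are fixed $l$ and $l'$ for which the following problem is undecidable. Given two HMMs with $l$ states, $l'$ letters and positive rational stochastic matrices, decide whether they have the same inference function. The problem remains undecidable under the promise that either they do, or some observation has no explanation common to the two models.*

*Proof* Fix a two-counter machine for which halting from the counter values $(n,0)$ is undecidable [Minsky, 1967]. Each of its steps increments a counter, decrements a positive counter, or confirms that a counter is zero.

Put $\xi=\log_2(3/2)$, and write $\langle x\rangle$ for the distance from $x$ to the nearest integer. We store a counter value $x$ as $x\xi$ modulo one, a device used for timed automata in [Miller, 2000]. Given $n$, choose $\eta\in(0,1)$ with $2^\eta$ rational and $\eta<\langle k\xi\rangle$ for $1\le k\le n$.

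*A program with bounded registers.* There are three real registers $r_1,r_2,\epsilon$. Initially they hold the fractional part of $n\xi$, $0$ and $\xi$. The program may first add $\xi$ to $\epsilon$, or subtract $1$ from it, any number of times. It then checks that $0\le\epsilon\le\eta$ and simulates the machine as follows.

- To increment counter $i$, add $\xi$ or $\xi-1$ to $r_i$, and check that $2\epsilon\le r_i\le1-2\epsilon$.
- To decrement it, make the same check, and then add $-\xi$ or $1-\xi$ to $r_i$.
- To confirm that it is zero, check that $-\epsilon\le r_i\le\epsilon$.

We draw this program as a finite graph. Each edge either translates the registers or checks one *guard* $g\ge0$, where $g$ is affine.

Suppose that a walk reaches the halting vertex and satisfies all its guards. Then $\epsilon>0$, because $\xi$ is irrational. Also $r_i\equiv x_i\xi\pmod1$, where $x_i$ is the simulated counter value. So a counter is never decremented at zero. If $x_i>0$, then either $x_i\le n$ or this value was reached earlier by an increment. In both cases $\langle x_i\xi\rangle>\epsilon$, so the counter cannot be confirmed to be zero. The walk is therefore a true halting computation.

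Conversely, suppose that the machine halts. Choose $\epsilon$ to be a sufficiently small fractional part of a multiple of $\xi$, and keep $r_i$ equal to the fractional part of $x_i\xi$. This gives a walk that satisfies all its guards *strictly* and keeps all registers in $[-1,2]$.

*Two weighted automata.* The letters are the edges of the program, together with $\vdash$ and $\dashv$. The states are the vertices of the program, one state for each guard, an initial state $s$, and two states $\star$ and $\dagger$. The *listed* transitions have the following real weights.

- On $\vdash$, the state $s$ goes to the start of the program with weight $0$. It also goes to each guard $g$, with weight the initial value of $g$.
- Each program edge is a transition of weight $0$ on its own letter.
- On the letter of a program edge, each guard $g$ has a loop whose weight is the change in $g$. If the edge checks $g$, then $g$ also goes to $\star$ with weight $0$.
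- The state $\star$ has loops of weight $0$ on all letters. On $\dashv$, it also goes to $\dagger$ with weight $0$.
- On $\dashv$, the halting vertex goes to $\dagger$. This *special* transition has weight $0$ in the first automaton and $100$ in the second.

Every other triple of a state, a letter and a state is also a transition. Its weight is $50$ if it ends at $\star$, and $100$ otherwise. Call a path from $s$ *shortest* if it has least weight among the paths with the same word and the same last state.

In the second automaton no shortest path uses the special transition. Indeed, it and the transition before it can be replaced by a cheaper passage through $\star$.

Suppose that a shortest path in the first automaton uses the special transition. Consider the maximal stretch of listed program edges just before it. If this stretch was entered with weight $100$, then passing through $\star$ would be cheaper. So it was entered from $s$ by the listed transition, and it is a walk from the start of the program to the halting vertex. If a guard $g$ failed on this walk, the route through $g$ and $\star$ would have negative weight and would be cheaper. Hence the machine halts. It follows that *if the machine does not halt, the two automata have the same shortest paths, with the same weights*.

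If the machine halts, enclose the strict walk found above between $\vdash$ and $\dashv$. In the first automaton, the path that follows the program and ends with the special transition has weight $0$. Every other path on this word has positive weight, for the following reasons.

- If it uses only listed transitions, its weight is the value of a checked guard.
- If it uses $k\ge1$ unlisted transitions, it makes at most $k+1$ stays at guards. On $[-1,2]^3$ we have $|g|\le7$, so each stay contributes at least $-14$. The weight is at least $50k-14(k+1)>0$.

*Two HMMs.* Let $\omega(q,a,q')$ denote the weights of either automaton. The function $\phi(q,a)=\omega(s,a,q)$ is the same for both. Take hidden states $(q,a)$, and give the transition from $(q,a)$ to $(q',a')$ the score

$$
\omega(q,a',q')+\phi(q,a)-\phi(q',a')+N .
$$

These are scores of positive rational probabilities. We choose the integer $N$ so that each row sums to at most $1/8$ in the first model.

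To normalize, add a letter $*$ and two states $\bot,\bot'$ whose outgoing transitions are uniform. In the first model, each state $(q,a)$ moves to $\bot'$ with probability $1/4$, and to $\bot$ with the remaining probability, which is at least $5/8$. The second model has the same transitions to $\bot$, and gives to $\bot'$ the probability removed from the special transition.

The *own letter* of $(q,a)$ is $a$, and that of $\bot$ and $\bot'$ is $*$. Each state emits each other letter with the same small rational probability, and its own letter with the remaining probability. Changing one state of a path affects at most two transitions. So, if this probability is small enough, explanations emit only own letters. No explanation moves from a state $(q,a)$ to $\bot'$, since moving to $\bot$ is strictly better.

On each maximal subword without $*$, the terms $\phi$ telescope. Up to a constant, the score of a hidden path there is the weight of the corresponding path from $s$, plus a function of its last state. This function is the same in the two models. So if the machine does not halt, the models have the same explanations for every observation.

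If the machine halts, consider the word constructed above. The function of the last state is $-\phi(q,\dashv)\ge-100$, with equality at $q=\dagger$. The path of weight $0$ is therefore the only explanation in the first model. It uses the special transition, so it is not an explanation in the second.

The numbers of states and letters do not depend on $n$, which completes the proof. $\square$

**Conclusions:** For one observation, the parameters that give the same explanations form a polyhedral cone. For all observations together, convexity is the only restriction on compact slices once forbidden transitions are permitted, and a single model exhibits every possibility in a given dimension. Without forbidden transitions, the full-dimensional cells are rational polyhedra, but comparing two models with rational probabilities is still undecidable. Our universality and undecidability constructions use many states, and we do not know how few suffice. We also leave open whether the stability problem of Corollary 3.4 is decidable when all probabilities are positive.
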